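# THE MINIMAX RATE OF ANARCHIC FEDERATED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In anarchic federated bilevel optimization (FBO), clients decide when to participate and how much to compute. This paper determines how their delays interact with the lower-level condition number $\kappa$. For $m$ clients with average delay $\bar\tau$ and maximum delay $\tau_M$, the deciding quantity is
$$\tau_\kappa=\sqrt{\kappa\,\bar\tau\,\min\{\tau_M,\ \kappa\bar\tau,\ m\bar\tau\}}.$$
We propose the Randomized-Waiting AFBO (RW-AFBO) algorithm. After $T$ rounds, its expected squared hyper-gradient norm is $\tilde{\mathcal O}\big(\sqrt{\kappa^3\sigma^2\bar\tau/(mET)}+\kappa^3\tau_\kappa/T\big)$. Here $\sigma^2$ measures the hyper-gradient noise, $E$ is the local iteration number, and $\tilde{\mathcal O}$ hides only powers of $\log\kappa$. Neither bounded heterogeneity nor a finite $\tau_M$ is required. We also prove lower bounds for zero-respecting algorithms. They match the second term for all $\bar\tau$, $\tau_M$ and $m$, and they match the first term when Hessian noise dominates. In particular, if $m\ge\kappa$ and only the average delay is bounded, the optimal round complexity with exact oracles is $\tilde\Theta(\kappa^4\bar\tau/\epsilon)$, whereas synchronous systems achieve the exponent $7/2$.

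## 1 INTRODUCTION

Federated learning (FL) trains a model on data that stay with many clients, who exchange updates with a server (McMahan et al., 2017). Clients differ in their data, speed and availability, so a server that waits for all of them spends most of its time idle.

Bilevel optimization (BO) minimizes an upper-level loss that depends on the solution of a lower-level problem, as in hyper-parameter tuning and meta-learning. Its cost depends strongly on the lower-level condition number $\kappa$. The hyper-objective has smoothness $\mathcal O(\kappa^3)$, and an accelerated lower-level solve takes $\tilde{\mathcal O}(\sqrt\kappa)$ steps. Together these give the best published bound $\tilde{\mathcal O}(\kappa^{7/2}/\epsilon)$ for reaching squared gradient norm $\epsilon$ (Chen et al., 2026).

FBO distributes both levels over the clients. The paper *Anarchic Federated Bilevel Optimization* (AFBO) introduced the setting in which clients join asynchronously with any number of local iterations. With the stepsize proposed there, its Theorem 1 states a bound of order $\bar\tau/\sqrt{mT}$. It assumes bounded heterogeneity and bounded delays, and its $T$ counts outer rounds only. Alternatively, a synchronous method can wait for every client, which multiplies its round complexity by $\tau_M$.

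Neither approach shows what anarchy must cost. The difficulty is that a $1/\kappa$ fraction of the clients can supply as much curvature as the strong convexity of the whole lower level. Such a group barely changes the average delay, but it can change the lower-level solution substantially.

**Our contributions.**

- We propose RW-AFBO, in which the server randomizes how long it waits and reweights late answers. An accelerated inner solver then advances at the pace of the average delay, with no control over the clients.
- We prove the rate in the abstract for every schedule in which each client reports during the first quarter of the rounds (Theorem 1). The delay factor in the leading term of AFBO drops from $\bar\tau$ to $\sqrt{\bar\tau}$, and all rounds are counted. Compared with accelerated methods that wait, the factor $\sqrt\kappa\,\tau_M$ drops to $\tau_\kappa$.
- We prove that $\kappa^3\tau_\kappa/T$ is optimal up to logarithms among zero-respecting algorithms, for any amount of local computation (Theorem 2). Thus an $\mathcal O(1/\kappa)$ fraction of stragglers can cancel the whole benefit of lower-level acceleration.

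Section 2 discusses earlier work. Section 3 gives the model and the algorithm, Section 4 states the guarantees, and Section 5 concludes. Complete proofs are in the appendix.

## 2 RELATED WORK

### 2.1 FEDERATED LEARNING

(Yang et al., 2022) introduced anarchic FL. Like (Gu et al., 2021), they reuse the latest update of each client. (Koloskova et al., 2022) bounded homogeneous asynchronous SGD through the geometric mean of the average and maximum delays, and removed the maximum delay by adaptive stepsizes. (Tyurin & Richtárik, 2023; Tyurin, 2024) obtained optimal time complexities for heterogeneous single-level problems, and our batch condition (3) comes from their Malenia SGD. They assume only that the average loss is smooth, and their method waits for every worker. In the bilevel problem studied here, the geometric mean is unavoidable until it saturates at $\tau_M=\min\{\kappa,m\}\bar\tau$.

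### 2.2 BILEVEL OPTIMIZATION

(Ghadimi & Wang, 2018) analyzed implicit differentiation, (Ji et al., 2021) obtained $\tilde{\mathcal O}(\kappa^9/\epsilon^2)$ samples, and (Dagréou et al., 2022) tracked the linear-system solution with an auxiliary variable. For exact oracles, (Chen et al., 2026) proved the upper bound $\tilde{\mathcal O}(\kappa^{7/2}/\epsilon)$ and the lower bound $\Omega(\kappa^{5/2}/\epsilon)$. (Zhou & Niu, 2026) kept the exponent $7/2$ for finite sums by applying accelerated solvers to residual corrections, a structure that our inner problems share. (Pan & Yang, 2026) found the optimal accuracy exponent for noisy gradient-only oracles. They couple a hard chain to a scalar lower-level variable through a bounded function, and we use such a coupling at several scales. These works do not treat delays.

### 2.3 FEDERATED BILEVEL OPTIMIZATION

FedNest (Tarzanagh et al., 2022), FedMBO (Huang et al., 2023) and SimFBO (Yang et al., 2023) are synchronous. SimFBO attains linear speedup with $\mathcal O(1/\epsilon)$ rounds under additional smoothness. ADBO (Jiao et al., 2023) is asynchronous and works with a cutting-plane relaxation.

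The closest work is (AFBO). Its analysis identifies the hyper-gradient with the average of the local hyper-gradients, which fails when Hessians differ. For example, let $f_1=f_2=3\sin y-4\sin x$ and $g_{1,2}=y^2/2-xy\pm(\cos y)/2$. At the origin the local hyper-gradients are $\pm2$, while the true one is $-1$. We therefore use none of its lemmas.

## 3 ANARCHIC FEDERATED BILEVEL OPTIMIZATION WITH RANDOMIZED WAITING

### 3.1 SYSTEM SETTING AND PROBLEM FORMULATION

With $f=\frac1m\sum_if_i$ and $g=\frac1m\sum_ig_i$, the problem is
$$\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_y g(x,y).\tag{1}$$

In each round $t=1,\dots,T$ the server displays a post. A *job* of a client reads the post in some round, runs at least $E\ge1$ local iterations, and delivers an answer at the end of that round or a later one. A local iteration consists of at most three oracle calls. The schedule of jobs is fixed in advance and unknown to the server.

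The *delay* of client $i$ is $\tau_i^t=t-t'+1$, where $t'$ is the latest reading round among its jobs delivered by the end of round $t$. We set $t'=0$ if there is no such job. A synchronous system has $\tau_i^t=1$.

Using the constants of Section 4.1, put
$$L=l_{g,1},\quad \mu=\mu_g,\quad \kappa=L/\mu,\quad r=l_{f,0}/\mu,\quad \ell=l_{f,1}+r\,l_{g,2}.$$
For $z=(x,y,v)$ with $\|v\|\le r$, define $R_i=(R_i^x,R_i^y,R_i^v)$ by
$$R_i^x=\nabla_xf_i-\nabla^2_{xy}g_i\,v,\qquad R_i^y=\tfrac{\ell}{\mu}\nabla_yg_i,\qquad R_i^v=\nabla^2_{yy}g_i\,v-\nabla_yf_i.\tag{2}$$
Let $R=\frac1m\sum_iR_i$. If $R^y(z)=R^v(z)=0$, then $R^x(z)=\nabla\Phi(x)$. The residuals are linear in the local losses, so averaging them creates no bias.

### 3.2 ALGORITHM DESIGN OF RW-AFBO

The server works in consecutive *phases*. The post is constant during a phase, and stopping conditions are checked at the end of each round. Let $n_i$ count the delivered jobs of client $i$ that were read in the current phase. The *batch condition* with parameter $B'$ is
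$$\frac1m\sum_i\frac1{n_i+1}\le\frac1{B'}.\tag{3}$$
Every post of outer step $k$ contains the iterate $z_k$. Every job that reads it returns an estimate of $R_i(z_k)$, averaged over its local iterations. Fix a tolerance $\delta$ of order $1/\kappa$. There are two kinds of phases.

**Refresh.** Let $k_i$ be the outer step in which the freshest delivered job of client $i$ was read, with $k_i=-\infty$ if there is none. The refresh of step $k$ ends when (3) holds with $B'=B$ and
$$\frac1m\sum_i(k-k_i)\le\delta.\tag{4}$$
The entry of client $i$ is the mean of its $n_i$ answers if $n_i\ge1$, and its freshest stored answer otherwise. The refresh returns the average $\hat R_k$ of the $m$ entries.

**Poll.** The server posts points $u,u'$ of an inner problem $h=\frac1m\sum_ih_i$. Each job additionally estimates $\nabla h_i(u)-\nabla h_i(u')$. Given a batch parameter $B'$, set
$$J=\lceil\log_2(1/\delta)\rceil,\qquad \delta_j=\max\{\delta,\,2^{-j}/B'\}\quad(0\le j\le J).$$
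Let $t_j$ be the first round at whose end (3) holds and at most $\delta_jm$ clients have $n_i=0$. Let $I_j$ be the set of clients with $n_i\ge1$ at that time. Define
$$Y_0=\frac1m\sum_{i\in I_0}(\text{mean answer of $i$ by round }t_0),\qquad Y_j=\frac1m\sum_{i\in I_j\setminus I_{j-1}}(\text{first answer of }i).$$

- $\mathrm{Full}(u,u';B')$ waits until $t_J$ and returns $\sum_{j=0}^JY_j$.
- $\mathrm{Rand}(u,u';B')$ draws a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$, waits until $t_j$, and returns $Y_0+2^jY_j$. With the remaining probability it uses level $0$, waits until $t_0$, and returns $Y_0$.

The second rule applies randomized truncation (Rhee & Glynn, 2015) to the order in which clients answer.

### 3.3 PROCEDURE OF RW-AFBO

Each outer step makes one refresh and two inner solves. The inner solver combines the negative momentum of (Allen-Zhu, 2017; Zhou et al., 2018) with a second proximal term, as in gradient sliding (Lan, 2016). Its parameters are
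$$K=\lfloor\min\{\kappa,m,\tau_M/\bar\tau\}\rfloor,\qquad \theta=\sqrt{K/(8\kappa)},\qquad \gamma=1+\theta/(4K),\qquad Z=\sum_{j=0}^{K-1}\gamma^j,$$
$$P=\lceil5\theta^{-1}\ln(32\kappa)\rceil,\qquad B_1=\lceil\theta B\rceil,\qquad B_2=\lceil\theta B(J+1)/K\rceil .$$

---

**Algorithm 1** RW-AFBO

1. **input:** $x_0$, $y_0$, $v_0=0$, and parameters $S,B,\delta,\eta$.
2. **for** $k=0$ to $S-1$:
   - Refresh at $z_k=(x_k,y_k,v_k)$ to obtain $\hat R_k$, and set $x_{k+1}=x_k-\eta\hat R_k^x$.
   - Set $y_{k+1}=\mathrm{RWS}(y_k,\frac\mu\ell\hat R_k^y)$ with $h_i=g_i(x_k,\cdot)$ and $\mathcal U$ the whole space.
   - Set $v_{k+1}=\mathrm{RWS}(v_k,\hat R_k^v)$ with $h_i(v)=\frac12v^\top\nabla^2_{yy}g_i(x_k,y_k)v-v^\top\nabla_yf_i(x_k,y_k)$ and $\mathcal U=\{\|v\|\le r\}$.
3. **Return** $\hat x=x_k$ for a uniform $k\in\{0,\dots,S-1\}$. If $S=0$ or the $T$ rounds run out first, return $x_0$.

---

**Algorithm 2** Randomized-Waiting Solver $\mathrm{RWS}(u_0,G_0)$

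1. Set $a=c=w_0=u_0$.
2. **repeat** for $P$ epochs:
   - Set $G=G_0+\mathrm{Full}(a,u_0;B_1)$.
   - **for** $j=0$ to $K-1$, set $u=(1-\theta)a+\theta w_j$, $G'=G+\mathrm{Rand}(u,a;B_2)$, and
$$w_{j+1}=\operatorname*{argmin}_{w\in\mathcal U}\ \langle G',w\rangle+\frac\mu2\|w-u\|^2+\frac{\mu}{2\theta}\big(\|w-c\|^2+K\|w-w_j\|^2\big).$$
   - Set $c\leftarrow\sum_j\gamma^jw_{j+1}/Z$, then $a\leftarrow(1-\theta)a+\theta c$ and $w_0\leftarrow w_K$.
3. **Return** $a$.

---

## 4 CONVERGENCE ANALYSIS OF RW-AFBO

### 4.1 DEFINITIONS AND ASSUMPTIONS

**Definition 1** *An output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.*

**Definition 2** (after Carmon et al., 2020) *Each party keeps a set of known coordinates, initially empty. A client learns the supports of its oracle responses, and the receiver of a message learns all coordinates known to the sender. A possibly randomized algorithm is zero-respecting if all query points, query directions and outputs of a party are supported on its known coordinates.*

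RW-AFBO started at the origin is zero-respecting.

**Assumption 1** *The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz in $(x,y)$ with positive constants $l_{f,0},l_{f,1},l_{g,1},l_{g,2}$.*

**Assumption 2** *Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex.*

**Assumption 3** *An oracle call at a point $(x,y)$ and a direction $d$ uses a fresh sample. It returns unbiased estimates of $\nabla f_i$ and $\nabla g_i$, and the product of $d$ with an unbiased estimate of $\nabla^2g_i$.*

**Assumption 4** *These estimates have mean squared errors at most $\sigma_f^2$, $\sigma_{g,1}^2$ and $\sigma_{g,2}^2$, the last in operator norm.*

**Assumption 5** *For some $1\le\bar\tau\le\tau_M\le\infty$, we have $\frac1{mT}\sum_{t,i}\tau_i^t\le\bar\tau$ and $\tau_i^t\le\tau_M$. Every client delivers a job within the first $T/4$ rounds.*

Assumptions 1 to 4 are those of (AFBO), written in oracle form. The last part of Assumption 5 is automatic when $T\ge4\tau_M$. Define
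$$L_\Phi=4\kappa^2\ell,\qquad \sigma^2=\kappa^2\big(\sigma_f^2+r^2\sigma_{g,2}^2+\ell^2\sigma_{g,1}^2/\mu^2\big),\qquad \Lambda=1+\ln\kappa,$$
and let $\Delta\ge\Phi(x_0)-\inf\Phi+\ell\|y_0-y^*(x_0)\|^2+l_{f,0}^2/\ell$.

A problem is *normalized* if $x_0=0$, $y_0=0$, and $\Delta$ and the four Lipschitz constants equal $1$. Then $L_\Phi=\Theta(\kappa^3)$. The letter $C$ denotes absolute constants that may change from line to line.

### 4.2 MAIN RESULTS

**Theorem 1** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Under Assumptions 1 to 5, choose $\delta=c_1/\kappa$, $\eta=c_2/L_\Phi$, and*
$$B=\max\Big\{1,\Big\lceil\sqrt{\tfrac{\sigma^2T}{L_\Phi\Delta\, mE\,\bar\tau\Lambda^3}}\Big\rceil\Big\},\qquad Q=\Lambda^3B+\Lambda^2\sqrt{\kappa K},\qquad S=\Big\lfloor\frac{c_3T}{\bar\tau Q}\Big\rfloor .$$
*Then the output of RW-AFBO after $T$ rounds satisfies*
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\Lambda^{3/2}\sqrt{\frac{L_\Phi\Delta\,\sigma^2\,\bar\tau}{mET}}+C\Lambda^2\,\frac{L_\Phi\Delta\,\tau_\kappa}{T}.\tag{5}$$

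**Remark:** The first term gives linear speedup in both $m$ and $E$, and it depends on the delays only through $\sqrt{\bar\tau}$. The second term is the part that local computation cannot reduce. Since $\tau_\kappa\le\min\{\kappa\bar\tau,\sqrt\kappa\,\tau_M\}$, it remains finite for $\tau_M=\infty$. Up to logarithms, it improves on waiting for every client by a factor of at least $\sqrt{\tau_M/\bar\tau}$.

**Theorem 2** *Fix $\kappa\ge4608$, $m\ge2$, $E\ge1$ and $2\le\bar\tau\le\tau_M\le\infty$. In each case below, for every sufficiently large $T$, there are a normalized problem and a schedule satisfying Assumptions 1 to 5 on which every zero-respecting algorithm obeys the stated bound.*

*(a) With exact oracles and any finite numbers of local iterations,*
$$\|\nabla\Phi(\hat x)\|^2\ge\frac{1}{C\Lambda^C}\cdot\frac{\kappa^3\tau_\kappa}{T}.$$

*(b) For any fixed $\sigma_{g,1},\sigma_{g,2}>0$, with $E$ local iterations per job,*
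$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac1{C\Lambda^C}\sqrt{\frac{\kappa^7\sigma_{g,2}^2\,\bar\tau}{mET}}.$$

Combining Theorem 1 with Theorem 2(a) gives the following.

**Corollary 1** *For the parameters of Theorem 2, exact oracles and sufficiently small $\epsilon$, the minimax number of rounds for a zero-respecting algorithm to find an $\epsilon$-stationary point of a normalized problem is $\tilde\Theta(\kappa^3\tau_\kappa/\epsilon)$:*

| Regime | Rounds |
|---|---|
| $\tau_M\le\min\{\kappa,m\}\,\bar\tau$ | $\tilde\Theta(\kappa^{7/2}\sqrt{\bar\tau\tau_M}/\epsilon)$ |
| $m\le\kappa$ and $\tau_M\ge m\bar\tau$ | $\tilde\Theta(\kappa^{7/2}\sqrt m\,\bar\tau/\epsilon)$ |
| $m\ge\kappa$ and $\tau_M\ge\kappa\bar\tau$ | $\tilde\Theta(\kappa^4\bar\tau/\epsilon)$ |

**Remark:** The last row rules out the natural guess $\kappa^{7/2}\bar\tau/\epsilon$, obtained by multiplying the synchronous complexity by the average delay. Theorem 2(b) shows that the first term of (5) is optimal in $\bar\tau,m,E,T$. It is also optimal in $\kappa$, up to logarithms, when $\sigma_f+\kappa^2\sigma_{g,1}=\mathcal O(\kappa\sigma_{g,2})$. When all three variances equal one, $L_\Phi\sigma^2=\Theta(\kappa^9)$, as in the single-machine bound of (Ji et al., 2021). We do not claim that this last exponent is optimal.

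### 4.3 SKETCH OF PROOF

For the analysis, extend the schedule synchronously after round $T$, so that all $S$ outer steps are completed. We use the norm
$$|z|=\kappa\ell(\|x\|+\|y\|)+L\|v\|.$$
Let $e_k$ be the sum of the Euclidean norms of the three components of $\hat R_k-R(z_k)$. The first two lemmas control the errors without reference to the delays.

**Lemma 1** *Under Assumptions 1 to 4,*
$$\sum_{k=0}^{S-1}\mathbb Ee_k^2\le C\delta^2\sum_{k=1}^{S-1}\mathbb E|z_k-z_{k-1}|^2+\frac{CS\sigma^2}{\kappa^2mEB}.$$

**Lemma 2** *Let each $h_i$ be convex and $L$-smooth. Let $h$ be $\mu$-strongly convex with $\nabla h(u^*)=0$, and let the closed convex set $\mathcal U$ contain $u_0$ and $u^*$. Suppose that poll answers are unbiased with variance at most $s^2$, and that $\delta\kappa\le1/22$. Conditionally on the past, the output $a$ of Algorithm 2 satisfies*
$$\mathbb E\|a-u^*\|^2\le\frac14\|u_0-u^*\|^2+\frac{40}{\mu^2}\Big(\|G_0-\nabla h(u_0)\|^2+\frac{s^2}{mB}\Big).$$

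The inner solves amplify $e_k$ by $\kappa$, which explains the choice $\delta=c_1/\kappa$. Delays enter only through the third lemma.

**Lemma 3** *Under Assumption 5, if $c_3$ is small enough and $S\ge1$, the $S$ outer steps take more than $T$ rounds with probability at most $C/S$.*

For Theorem 2 we build a chain of $\tilde\Omega(\kappa^3/\epsilon)$ coordinates that must be discovered in order. If a fraction $\pi\ge C/\kappa$ of the clients is slow, each discovery needs $\Omega(\sqrt{\pi\kappa})$ consecutive answers from them. The construction builds on zero-chains (Carmon et al., 2020), the splitting of alternate edges between clients (Arjevani & Shamir, 2015), and random masking of the next coordinate (Arjevani et al., 2023).

## 5 CONCLUSION

We determined, up to powers of $\log\kappa$, how the round complexity of anarchic FBO depends jointly on the condition number, the number of clients, and the average and maximum delays. The upper bound assumes that the schedule does not react to the run, and its tuning uses a bound on the average delay. The lower bounds concern zero-respecting algorithms on the class without a heterogeneity bound. Removing these restrictions, and replacing the smallest local iteration number by an average, are natural next steps.

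# APPENDIX

## A PROOF OF THEOREMS AND LEMMAS

### A.1 USEFUL LEMMAS FROM PREVIOUS RESULTS

**Lemma 4** (Ghadimi & Wang, 2018) *Under Assumptions 1 and 2, $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=R^x(z^*(x))$. Here $z^*(x)=(x,y^*(x),v^\circ(x,y^*(x)))$ and $v^\circ=[\nabla^2_{yy}g]^{-1}\nabla_yf$.*

**Lemma 5** (Nesterov, 2018, Theorem 2.1.5) *A convex $L$-smooth function $h$ satisfies $\|\nabla h(a)-\nabla h(u)\|^2\le2L\,[h(a)-h(u)-\langle\nabla h(u),a-u\rangle]$.*

**Lemma 6** (maximal inequalities; Hardy & Littlewood, 1930) *For a finitely supported sequence $X\ge0$ on $\mathbb Z$, let $X_t^*=\sup_{n\ge1}\frac1n\sum_{s=t-n+1}^tX_s$. Then $\sum_t(X_t^*)^2\le C\sum_tX_t^2$, and $\#\{t:X_t^*\ge\lambda\}\le C\lambda^{-1}\sum_tX_t$ for all $\lambda>0$.*

We record some consequences of the assumptions. By (2), each component of $R_i$ is $1$-Lipschitz in $|\cdot|$ on $\{\|v\|\le r\}$. Its one-sample estimate has variance at most $2\sigma^2/\kappa^2$. Also $\|v^\circ\|\le r$. For $v'=v^\circ(x',y')$ we have
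$$\nabla^2_{yy}g(x,y)\,(v^\circ(x,y)-v')=R^v(x',y',v')-R^v(x,y,v').$$
Together with Lemma 4, this gives
$$\|v^\circ(x,y)-v^\circ(x',y')\|\le\tfrac\ell\mu(\|x-x'\|+\|y-y'\|),\qquad |z^*(x)-z^*(x')|\le L_\Phi\|x-x'\|.\tag{6}$$
In particular, $\Phi$ is $L_\Phi$-smooth and $\|\nabla\Phi(x_0)\|^2\le2L_\Phi\Delta$.

### A.2 PROPOSITION 1 AND ITS PROOF

**Proposition 1** *Condition on the past at the start of a poll. Suppose that the answers of client $i$ have mean $\zeta_i$ and variance at most $s^2$. The mean of either type of poll is within $\delta\max_i\|\zeta_i\|$ of $\frac1m\sum_i\zeta_i$, and*
$$\operatorname{Var}(\mathrm{Full})\le\frac{3s^2}{mB'},\qquad \operatorname{Var}(\mathrm{Rand})\le\frac2m\sum_i\|\zeta_i\|^2+\frac{2(J+1)s^2}{mB'}.$$

*Proof.* The sets $I_j$ and the counts $n_i$ are determined by the starting round and the schedule. Both polls therefore have mean $\frac1m\sum_{i\in I_J}\zeta_i$, and $I_J$ omits at most $\delta m$ clients.

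By (3), $\operatorname{Var}(Y_0)\le2s^2/(mB')$ and at most $m/B'$ clients lie outside $I_0$. This proves the bound for Full.

Next, $|I_j\setminus I_{j-1}|\le2^{1-j}m/B'$. Indeed, either $\delta_{j-1}=2^{1-j}/B'$, or $\delta_{j-1}=\delta_j=\delta$ and the set is empty. The correction added to $Y_0$ in Rand is independent of $Y_0$. By Cauchy–Schwarz its second moment is
$$\sum_{j=1}^J2^j\,\mathbb E\|Y_j\|^2\le\sum_{j=1}^J\frac{2^j|I_j\setminus I_{j-1}|}{m^2}\Big(\sum_{i\in I_j\setminus I_{j-1}}\|\zeta_i\|^2+s^2\Big)\le\frac{2}{mB'}\Big(\sum_i\|\zeta_i\|^2+Js^2\Big).\qquad\square$$

### A.3 PROOF OF LEMMA 1

Fix one component of $R$. Its error is $\frac1m\sum_i(R_i(z_{k_i})-R_i(z_k))$ plus sampling noise. Put $X_j=|z_j-z_{j-1}|$ for $1\le j<S$, and $X_j=0$ otherwise. By (4), the first part has norm at most
$$\frac1m\sum_i\sum_{j=k_i+1}^kX_j\le\frac1m\sum_i(k-k_i)X_k^*\le\delta X_k^*.$$
Lemma 6 bounds the sum of the squares of these terms as required.

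For the noise, condition on all levels drawn by Rand. They are independent of the samples, and they fix the timing of every phase. The query of a job is determined by jobs read in earlier rounds, so the noises of distinct jobs are orthogonal. The entry of client $i$ averages $\max\{n_i,1\}\ge(n_i+1)/2$ jobs, each of variance at most $2\sigma^2/(\kappa^2E)$. By (3), the noise has second moment at most $4\sigma^2/(\kappa^2mEB)$. $\square$

### A.4 PROOF OF LEMMA 2

Write $d(\cdot)=\|\cdot-u^*\|^2$, $d_0=d(u_0)$, $h^*=h(u^*)$ and $\omega=\|G_0-\nabla h(u_0)\|$. Consider one step from $w=w_j$ to $w^+=w_{j+1}$. Put
$$A=h(a)-h^*,\qquad D=h(a)-h(u)-\langle\nabla h(u),a-u\rangle,\qquad \bar u=(1-\theta)a+\theta w^+.$$

**One step.** We have $\bar u-u=\theta(w^+-w)=(1-\theta)(a-u)+\theta(w^+-u)$. Smoothness and strong convexity give
$$h(\bar u)-h^*\le(1-\theta)(A-D)-\tfrac{\theta\mu}2d(u)+\theta\langle\nabla h(u),w^+-u^*\rangle+\tfrac{L\theta^2}2\|w^+-w\|^2 .$$
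Comparing $w^+$ with $u^*$ in the strongly convex problem that defines $w^+$ gives
$$\theta\langle G',w^+-u^*\rangle\le\tfrac{\theta\mu}2d(u)+\tfrac\mu2\big[d(c)+Kd(w)-(K+1+\theta)d(w^+)-\|w^+-c\|^2-K\|w^+-w\|^2\big].$$
Since $L\theta^2=\mu K/8$, these inequalities imply
$$\begin{aligned}h(\bar u)-h^*\le{}&(1-\theta)(A-D)+\tfrac\mu2\big[d(c)+Kd(w)-(K+1+\theta)d(w^+)\big]\\&-\tfrac\mu2\|w^+-c\|^2-\tfrac{\mu K}4\|w^+-w\|^2-\theta\langle G'-\nabla h(u),w^+-u^*\rangle .\end{aligned}\tag{7}$$

**The gradient error.** Write $G'-\nabla h(u)=b+\xi+\xi'$, where $\xi$ and $\xi'$ are the conditionally centered outputs of Full and Rand. Proposition 1 and Lemma 5 give
$$\|b\|\le\omega+\delta L(\|a-u_0\|+\|u-a\|),\qquad \mathbb E\|\xi\|^2\le\frac{3s^2}{\theta mB},\qquad \mathbb E\|\xi'\|^2\le4L\,\mathbb ED+\frac{2Ks^2}{\theta mB}.$$
The point $c$ is fixed before Full starts, and $w$ is fixed before Rand starts. Hence $\mathbb E\langle\xi,c-u^*\rangle=\mathbb E\langle\xi',w-u^*\rangle=0$. By Young's inequality, the expectation of the second line of (7) is at most
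$$\mathbb E\Big[\frac{\theta^2\|\xi\|^2}{2\mu}+\frac{\theta^2\|\xi'\|^2}{\mu K}+\frac{\theta\|b\|^2}{\mu}+\frac{\theta\mu}4d(w^+)\Big].$$
Strong convexity gives $\|a-u_0\|^2\le4A/\mu+2d_0$ and $\|u-a\|^2\le2D/\mu$. Therefore
$$\|b\|^2/\mu\le3\omega^2/\mu+(\delta\kappa)^2(12A+6\mu d_0+6D).$$
The total coefficient of $D$ is $-(1-\theta)+\frac12+6\theta(\delta\kappa)^2$, which is negative because $\theta\le8^{-1/2}$. The coefficient of $A$ is at most $1-\theta/2$. Thus
$$\mathbb E[h(\bar u)-h^*]\le\mathbb E\Big[(1-\tfrac\theta2)A+\tfrac\mu2\big(d(c)+Kd(w)-(K+1+\tfrac\theta2)d(w^+)\big)\Big]+\theta\,\Xi,\tag{8}$$
where $\Xi=6(\delta\kappa)^2\mu d_0+\big(3\omega^2+4s^2/(mB)\big)/\mu$.

**One epoch.** Average (8) with weights $\gamma^j/Z$. Since $K+1+\theta/2=K\gamma+(1+\theta/4)$, the terms $K(d(w_j)-\gamma d(w_{j+1}))$ telescope. Use $\gamma^K\ge1+\theta/4$ and the convexity of $h$ and $d$. Then
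$$V=A+\tfrac\mu2(1+\tfrac\theta4)\big(d(c)+Kd(w_0)/Z\big)$$
satisfies $\mathbb EV_{\rm next}\le\mathbb EV/(1+\theta/4)+\theta\,\Xi$.

Initially $V\le2Ld_0$, and $(1+\theta/4)^{-P}\le e^{-\theta P/5}\le1/(32\kappa)$. After $P$ epochs, $\mathbb EV\le\mu d_0/16+5\Xi$. The claim follows from $d(a)\le2V/\mu$ and $60(\delta\kappa)^2\le1/8$. $\square$

### A.5 PROOF OF LEMMA 3

Let $\tau^t=\frac1m\sum_i\tau_i^t$. For a phase, let $\Theta$ be the sum of $\tau^t$ over its rounds $t\le T$. These sums add up to at most $\bar\tau T$.

Consider the first $W$ rounds of a phase, and let $n_i$ be the counts at their end. The counted deliveries of client $i$ split these rounds into at most $n_i+1$ intervals. In the $j$-th round of such an interval, $\tau_i^t\ge j$. By Cauchy–Schwarz,
$$\sum_{t\text{ in these rounds}}\tau_i^t\ge\frac{W^2}{2(n_i+1)}.\tag{9}$$

Suppose the run is unfinished after round $T$. Every round $t\le T$ either ends a phase or is of one of the following types.

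*Condition (3) fails.* These are the first $W$ rounds of a phase, and (9) gives $\Theta\ge W^2/(2B')$. By the AM–GM inequality, $W\le\Theta/(16\bar\tau)+8\bar\tau B'$.

*A poll of level $j$ still misses more than $\delta_jm$ clients.* Here Full has level $J$. By (9), $\Theta\ge\max\{\delta_j,1/m\}W^2/2$, so $W\le\Theta/(16\bar\tau)+8\bar\tau\min\{1/\delta_j,m\}$. Also $W\le\tau_M$, because a missing client has delay greater than $W$. Since $1/\delta_j\le\kappa/c_1$, we get
$$W\le\Theta/(16\bar\tau)+C\bar\tau\min\{2^jB',K\}.$$

*Condition (4) fails.* For $k=0$ there are at most $T/4$ such rounds. For each $k\ge1$ there are at most $\tau_M$, since some $n_i$ must be zero.

For a second bound when $k\ge1$, let $X_t$ indicate that an outer step starts in round $t$, so $\sum_tX_t=S$. Then $k-k_i\le\tau_i^tX_t^*$. Failure of (4) therefore implies $\tau^tX_t^*\ge\max\{\delta,1/m\}$. At most $T/8$ rounds have $\tau^t>8\bar\tau$. By Lemma 6, at most $C\bar\tau S\min\{1/\delta,m\}$ other rounds can fail. Taking the better bound, this type has at most $3T/8+C\bar\tau SK$ rounds.

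Assign the cost $B+K$ to a refresh and $B'+\min\{2^jB',K\}$ to a poll of level $j$. If $\mathcal C$ is the total cost, we have shown that an unfinished run satisfies
$$T\le T/2+C\bar\tau\,\mathcal C.\tag{10}$$
A Rand poll has expected cost at most $(J+2)B_2$. Using $J\le C\Lambda$, $P\le C\Lambda/\theta$ and $K/\theta=\sqrt{8\kappa K}$, we obtain
$$\mathbb E\,\mathcal C\le S\big[B+K+2P(B_1+K)+2PK(J+2)B_2\big]\le C_0SQ$$
for an absolute constant $C_0$. The random part of $\mathcal C$ is a sum of independent variables in $[0,K]$, so its variance is at most $KC_0SQ$. Since $K\le Q$, Chebyshev's inequality gives $\Pr(\mathcal C>2C_0SQ)\le C/S$. Outside this event, (10) is impossible for small $c_3$. $\square$

### A.6 PROOF OF THEOREM 1

If $S=0$, then $\|\nabla\Phi(x_0)\|^2\le2L_\Phi\Delta\le CL_\Phi\Delta\bar\tau Q/T$, and (5) follows by substituting $B$. Assume $S\ge1$, and define
$$\alpha_k=\kappa\ell\|y_k-y^*(x_k)\|,\qquad \beta_k=L\|v_k-v^\circ(x_k,y^*(x_k))\|,$$
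$$X_k=L_\Phi\|x_{k+1}-x_k\|,\qquad \varepsilon=\sigma/\sqrt{mEB}.$$
Then $\alpha_k+\beta_k=|z_k-z^*(x_k)|$ and $\alpha_0^2+\beta_0^2\le L_\Phi\Delta$. Write $\|\cdot\|_2$ for the root mean square and $N(X)=(\sum_{k=0}^{S-1}\|X_k\|_2^2)^{1/2}$. All these quantities are finite by induction on $k$.

By (6), the target of the $v$-solve is within $\alpha_k/L$ of $v^\circ(x_k,y^*(x_k))$. Apply Lemma 2 to both solves, with $s^2=2\sigma_{g,1}^2/E$ and $s^2=4(\sigma_f^2+r^2\sigma_{g,2}^2)/E$ respectively. Using (6) for the movement of the targets, we obtain
$$\begin{aligned}\|\alpha_{k+1}\|_2&\le\tfrac12\|\alpha_k\|_2+C(\kappa\|e_k\|_2+\varepsilon+\|X_k\|_2),\\ \|\beta_{k+1}\|_2&\le\tfrac12\|\beta_k\|_2+\tfrac32\|\alpha_k\|_2+C(\kappa\|e_k\|_2+\varepsilon+\|X_k\|_2).\end{aligned}$$
Minkowski's inequality, applied first to $\alpha$ and then to $\beta$, gives
$$N(\alpha+\beta)\le C\big(\sqrt{L_\Phi\Delta}+\kappa N(e)+\sqrt S\varepsilon+N(X)\big).$$
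Moreover, $|z_{k+1}-z_k|\le\alpha_{k+1}+\beta_{k+1}+\alpha_k+\beta_k+X_k$. Lemma 1 therefore gives
$$\kappa N(e)\le Cc_1\big(N(\alpha+\beta)+N(X)\big)+C\sqrt S\varepsilon .$$
The constants in these two bounds do not depend on $c_1$. For a sufficiently small $c_1\le1/22$, they imply
$$N(\alpha+\beta+e)^2\le C\big(L_\Phi\Delta+S\varepsilon^2+N(X)^2\big).\tag{11}$$

We have $\|\hat R_k^x-\nabla\Phi(x_k)\|\le\alpha_k+\beta_k+e_k$. For $c_2\le1/2$, smoothness gives
$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac\eta2\|\nabla\Phi(x_k)\|^2-\tfrac\eta4\|\hat R_k^x\|^2+\tfrac\eta2(\alpha_k+\beta_k+e_k)^2 .$$
Sum over $k$ and apply (11). Since $X_k=c_2\|\hat R_k^x\|$, the term $N(X)^2$ is absorbed for small $c_2$. Hence
$$\frac1S\sum_{k=0}^{S-1}\mathbb E\|\nabla\Phi(x_k)\|^2\le C\Big(\frac{L_\Phi\Delta}S+\frac{\sigma^2}{mEB}\Big).$$
By Lemma 3, returning $x_0$ when time runs out adds at most $CL_\Phi\Delta/S$. Finally $1/S\le C\bar\tau Q/T$. Substituting $B$, and using $\Lambda\le C\sqrt\kappa$ and $\bar\tau\sqrt{\kappa K}\le\tau_\kappa$, proves (5). $\square$

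### A.7 PROPOSITION 2 AND ITS PROOF

From here on, the letters used for the parameters of the algorithm are free for other use.

A function of $(p,q)\in\mathbb R^d\times\mathbb R^d$ is a *chain* if the following holds for each $j\le d$: near any point with $q_i=0$ for all $i\ge j$, it depends only on $p_1,\dots,p_j$ and $q_1,\dots,q_{j-1}$. A $C^3$ function $U$ is *$(s,A)$-regular* if, in operator norms,
$$\|\nabla^jU\|\le As^{2-j}\ \ (0\le j\le3),\qquad |\partial_{p_i}U|\le A,\qquad \|\nabla\partial_{p_i}U\|\le A/s\ \ \text{for all }i.$$
Let $\Gamma=1024$, $\rho_0=1$ and $\rho_{k+1}=\Gamma\rho_k^2$, so that $\rho_k=\Gamma^{2^k-1}$.

**Proposition 2** *For each $n\ge0$ there is an integer $d_n\in[\Gamma^{-n}\rho_n,\rho_n]$ such that, for every $M\ge1$ and $D=Md_n$, some function $F=U+\sum_{l=0}^nU_l$ on $\mathbb R^D\times\mathbb R^D$ has these properties.*

1. *$F(0,0)=0$ and $|F|\le2\Gamma\rho_nM$.*
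2. *The function $\tilde F(x)=F(x,x)$ satisfies $\|\nabla\tilde F(x)\|\ge1/2$ whenever $x_D=0$.*
3. *$U$ is a chain that depends only on $q$, with $U(0)=0$, $\|\nabla U\|\le C\sqrt M$ and $\|\nabla^2U\|\le C/\rho_n$.*
4. *Each $U_l$ is an $(s_l,C^{n+1})$-regular chain for some $s_l\in[1,\rho_n]$.*

*Proof.* **Construction.** Fix three functions.

- $\psi$ is odd, equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$, and has $\psi'(t)\propto(t-\frac12)^3(1-t)^3$ in between. It is $C^3$. Since $\psi'$ is monotone on each half of $[\frac12,1]$, we have $\min\{\psi^2,1-\psi^2\}\le\psi'$.
- $\phi$ is smooth and odd, with $\phi(t)=t$ on $[-1,1]$, $0\le\phi'\le1$, $|\phi|\le2$, and $\phi'$ compactly supported.
- $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ on $[0,\frac1{16}]$ and $0$ on $[\frac18,\infty)$, and has $|\chi'|\le32$.

Start with $d_0=1$ and $F_0=-\phi(p_1)$. Given $F_k$ and $M$, split $p$ and $q$ into $M$ blocks $p^b,q^b$ of length $d_k$. Let $u_b$ be the last entry of $q^b$, and put $t_b=\psi(u_b/\rho_k)^2$. For $\omega\in\{0,1\}^M\setminus\{\mathbf 1\}$, let $b(\omega)$ be the position of its first zero. Define
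$$F_{k,M}=-\Gamma\rho_k\sum_{b=1}^M\psi(u_b/\rho_k)+\sum_{\omega\ne\mathbf 1}\chi(\|t-\omega\|^2)\,F_k\big(p^{b(\omega)},q^{b(\omega)}\big).\tag{12}$$
The cutoffs in (12) have disjoint supports. To pass to the next level, take $M=\rho_k$, add one coordinate so that $d_{k+1}=\rho_kd_k+1$, and set
$$F_{k+1}=F_{k,M}-\rho_{k+1}\big[4\psi(u_M/\rho_k)+t_M\,\phi(p_{d_{k+1}}/\rho_{k+1})\big].\tag{13}$$
The required function is $F=F_{n,M}$ with the given $M$, and $U$ is the first term of (12).

**Property 1.** Induction gives the bounds on $d_k$, together with $F_k(0,0)=0$, $|F_k|\le8\rho_k$ and $|F_{k,M}|\le(\Gamma M+8)\rho_k$.

**Property 2.** A tilde denotes restriction to $p=q=x$. We show by induction that $\partial_{d_k}\tilde F_k\le0$ everywhere, and that $\|\nabla\tilde F_k\|\ge1/2$ whenever $|x_{d_k}|\le\rho_k$. This is clear for $k=0$.

Differentiating the active cutoff in (12) with respect to $u_b$ contributes at most $512\,\psi'(u_b/\rho_k)$ in absolute value. This uses $|\chi'|\le32$, $|t_b-\omega_b|\le1/2$ and $|F_k|\le8\rho_k$. With the induction hypothesis, we get
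$$\partial_{u_b}\tilde F_{k,M}\le-512\,\psi'(u_b/\rho_k)\le0.$$
There are three cases.

- Suppose $t$ has distance at least $1/4$ from every vertex of the cube. Since $\psi'(u_b/\rho_k)\ge\min\{t_b,1-t_b\}$, the gradient has norm at least $128$.
- Suppose $\|t-\omega\|<1/4$ for some $\omega\ne\mathbf1$, and let $b=b(\omega)$. The cutoff is locally $1$, and $|u_b|<\rho_k$. The gradient in block $b$ is $\nabla\tilde F_k$ with a nonpositive number added to its nonpositive last entry. Its norm is at least $1/2$.
- Suppose $\|t-\mathbf1\|<1/4$. Then $t_M>3/4$.

The third case is impossible when $u_M=0$, which gives property 2 for $F_{k,M}$.

The term added in (13) has $u_M$-derivative $-(\rho_{k+1}/\rho_k)\psi'\cdot(4+2\psi\phi)\le0$. It therefore preserves the conclusions of the first two cases. Its derivative in the new coordinate is $-t_M\phi'\le0$. In the third case this is below $-3/4$ whenever $|x_{d_{k+1}}|\le\rho_{k+1}$. The induction is complete.

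**Property 3.** This follows because $U$ is separable and $\psi$ vanishes near zero.

**Property 4.** The function $F_0$ is a $(1,C)$-regular chain. For $M=\rho_k$, the first term of (12) and the term added in (13) together form a $(\rho_k,C)$-regular chain. Regularity follows by differentiation, using $\rho_{k+1}=\Gamma\rho_k^2$. The chain property holds because the bracket in (13) vanishes near $u_M=0$.

The second sum in (12) is linear in $F_k$. It remains to show that this operation maps an $(s,A)$-regular chain with $s\le\rho_k$ to an $(s,CA)$-regular chain.

The function $\|t-\omega\|^2$ is separable, so its derivatives of order $j=2,3$ have norm at most $C\rho_k^{-j}$. Its gradient has norm at most $C\|t-\omega\|/\rho_k$. Hence the derivatives of each cutoff of order $j\le3$ are bounded by $C\rho_k^{-j}\le Cs^{-j}$, independently of $M$. The cutoffs do not depend on $p$ and have disjoint supports, so the product rule gives regularity.

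Finally, suppose $q_i=0$ for all $i\ge j$, and let block $b_0$ contain $j$. Near this point, $t_b=0$ for all $b\ge b_0$. Only vertices with $b(\omega)\le b_0$ contribute, and their cutoffs depend only on earlier blocks. The chain property in block $b_0$ now gives the chain property of the sum. $\square$

### A.8 PROPOSITION 3 AND ITS PROOF

Let $\mu=1/\kappa$, and let $n$ be the least integer with $\rho_n\ge\kappa$. Then $2^n\le2\Lambda$. Put $A=(n+1)C^{n+1}$, with the constant of property 4, and $\gamma=c/A$ for a small absolute constant $c>0$. Both $1/\gamma$ and $\Gamma^n$ are at most $C\Lambda^C$. Define $\lambda>0$ by
$$\kappa\gamma\lambda^2\,\Gamma\rho_nM=1/2.\tag{14}$$
Thus $\lambda\to0$ as $M\to\infty$. Below, $\mathcal O_\kappa$ hides constants that depend only on $\kappa$.

Call $\pi m$ of the clients *slow* and the others *fast*, where $1152/\kappa\le\pi\le1/2$. Let $\nu\ge2$ be the largest even integer with $288\nu^2\le\pi\kappa$.

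The variables are $x\in\mathbb R^D$ and $y=(Y,w)$, where $w\in\mathbb R$ and $Y$ has columns $Y_0,\dots,Y_\nu\in\mathbb R^D$. Let $\tilde Y$ be $Y$ with its first and last columns divided by $\sqrt\nu$. Define the edge terms and the quadratic
$$\mathcal E_e=18\mu\nu^2\|\tilde Y_e-\tilde Y_{e-1}\|^2,\qquad \mathcal Q(x,Y)=\mu\|Y\|_F^2-\tfrac18\langle x,Y_0\rangle+\sum_{e=1}^\nu\mathcal E_e .$$

The quadratic $\mathcal Q$ separates over the rows of $Y$. Its Hessian in one row has eigenvalue $2\mu$ on the vector $(\sqrt\nu,1,\dots,1,\sqrt\nu)$, whose squared norm is $3\nu-1$. For a row $\xi$ orthogonal to this vector, a positively weighted sum of the entries of $\tilde\xi$ vanishes. Consequently
$$\|\xi\|^2\le3\nu\max_e\tilde\xi_e^2\le3\nu^2\sum_e(\tilde\xi_e-\tilde\xi_{e-1})^2,$$
and all other eigenvalues are at least $14\mu$. The $(0,0)$ and $(\nu,0)$ entries of the inverse Hessian therefore lie between $\frac\kappa2(\frac13-\frac17)$ and $\frac\kappa2$. So the minimizer of $\mathcal Q$ has $Y_0=a_0x$ and $Y_\nu=a_1x$, with $a_0,a_1\in[\kappa/96,\kappa/16]$.

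Now set
$$p=\frac{\kappa Y_0}{a_0\lambda},\qquad q=\frac{\kappa Y_\nu}{a_1\lambda},\qquad H_l=\gamma\lambda^2U_l(p,q),\qquad H=\sum_{l=0}^nH_l,$$
$$N(y)=\frac\kappa4H^2-\sum_{l=0}^n\lambda s_l\,\phi\Big(\frac w{\lambda s_l}\Big)H_l,$$
$$f_i=\frac w2+\frac{\kappa\gamma\lambda^2}4U(q),\qquad g=\mathcal Q+\mu w^2+N.$$
To obtain $g_i$ from $g$, replace $\sum_e\mathcal E_e$ by $\pi^{-1}\sum_{e\text{ odd}}\mathcal E_e$ for a slow client, and by $(1-\pi)^{-1}\sum_{e\text{ even}}\mathcal E_e$ for a fast client. The average of the $g_i$ is $g$.

**Proposition 3** *For all sufficiently large $M$, this is a normalized problem satisfying Assumptions 1 and 2. Moreover,*
$$x_D=0\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2\ge\frac{\kappa^3}{C\Lambda^CD}.\tag{15}$$

*Proof.* **Lower level.** The linear map $Y\mapsto(p,q)$ has norm at most $96/\lambda$. For $0\le j\le3$, it follows that
$$\|\nabla^jH_l\|\le\frac{Cc}{n+1}(\lambda s_l)^{2-j}.$$
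The $j$-th derivative of $\lambda s_l\phi(w/(\lambda s_l))$ is at most $C(\lambda s_l)^{1-j}$. By the product rule,
$$\|\nabla^2N\|=\mathcal O_\kappa(\lambda),\qquad\|\nabla^3N\|\le Cc+\mathcal O_\kappa(\lambda)\le1.$$
The edges of one client are disjoint, so their Hessian has norm at most $72\mu\nu^2/\pi\le1/4$. Hence $\|\nabla^2g_i\|\le2\mu+\frac18+\frac14+\mathcal O_\kappa(\lambda)\le1$. Also $\nabla^2_{yy}g_i\succeq(2\mu-\mathcal O_\kappa(\lambda))I\succeq\mu I$.

**Upper level.** By property 3, (14) and $\rho_n\ge\kappa$,
$$\|\nabla f_i\|\le\tfrac12+C\kappa\gamma\lambda\sqrt M\le\tfrac12+C\sqrt\gamma\le1,\qquad\|\nabla^2f_i\|\le C\kappa\gamma/\rho_n\le1.$$

**Hyper-objective.** For $|w|\le\lambda$ we have $\mu w^2+N=\mu(w-\kappa H/2)^2$. Moreover $\kappa|H|/2=\mathcal O_\kappa(\lambda^2)<\lambda$. Thus the minimizer of $\mathcal Q$, together with $w=\kappa H/2$, is stationary for $g(x,\cdot)$ and equals $y^*(x)$. At this point $p=q=\kappa x/\lambda$, so
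$$\Phi(x)=\frac{\kappa\gamma\lambda^2}4\,\tilde F(\kappa x/\lambda).$$
Property 1 and (14) give $\Phi(0)-\inf\Phi\le1/4$. Also $y^*(0)=0$ and $l_{f,0}^2/\ell=1/(1+\kappa)$, so $\Delta=1$ is admissible. If $x_D=0$, property 2 gives
$$\|\nabla\Phi(x)\|^2\ge\frac{\kappa^4\gamma^2\lambda^2}{64}=\frac{\gamma\kappa^3}{128\,\Gamma\rho_nM}.$$
Since $\rho_nM\le\Gamma^nD$, this proves (15). $\square$

### A.9 PROOF OF THEOREM 2

**Part (a).** Recall that $K=\lfloor\min\{\kappa,m,\tau_M/\bar\tau\}\rfloor$. Choose
$$\pi=\frac1m\Big\lceil m\max\Big\{\frac1{4K},\frac{1152}\kappa\Big\}\Big\rceil,\qquad\tau=\Big\lceil\frac{K\bar\tau}{5000}\Big\rceil .$$
Then $1152/\kappa\le\pi\le1/2$ and $1/(4K)\le\pi\le1153/K$.

Fast clients complete one job in every round. Slow clients run consecutive jobs of $\tau$ rounds each. The maximum delay is at most $2\tau-1\le\tau_M$, and the average delay is at most $1+\pi(2\tau-2)\le\bar\tau$. So Assumption 5 holds for $T\ge4\tau$.

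Use the problem of Proposition 3. For $1\le j\le D$ and $1\le e\le\nu$, let $V_{(j-1)\nu+e}$ be the coordinate subspace spanned by

- $w$ and $x_1,\dots,x_j$,
- the first $j-1$ rows of $Y$,
- entries $0,\dots,e-1$ of row $j$.

These subspaces increase with their index. On such a subspace $q_i=0$ for $i\ge j$. By the chain property, $f_i$ and $N$ locally depend only on its coordinates. The only quadratic term linking it to its complement is edge $e$ in row $j$. Hence a client that does not own edge $e$ cannot leave this subspace by gradients or Hessian-vector products. Since $\nu$ is even, fast clients preserve the subspaces of odd index, and slow clients preserve those of even index.

By induction on $k$, during rounds $(k-1)\tau+1,\dots,k\tau$ the server and the fast clients know only coordinates of $V_{2k-1}$. The slow clients know only coordinates of $V_{2k}$, and they deliver these at the end of round $k\tau$. Therefore $\hat x_D=0$ provided that
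$$2\lceil T/\tau\rceil\le(D-1)\nu.$$
Take the least $M$ for which this holds. For large $T$, Proposition 3 applies and $D\le3T/(\tau\nu)$. Finally,
$$\tau\nu\ge\tau\sqrt{\pi\kappa}/C\ge\bar\tau\sqrt{\kappa K}/C\ge\tau_\kappa/C.$$
Now (15) proves part (a).

**Part (b).** Use the same construction, but give every client the average function $g$. All clients run consecutive jobs of $\lfloor(\bar\tau+1)/2\rfloor$ rounds with $E$ local iterations. Assumption 5 holds for large $T$. The total number of oracle calls is at most $\mathcal N=CmET/\bar\tau$.

At a query point, let $j$ be the least index such that $q_i=0$ for all $i\ge j$. If $j>D$, the oracle is exact. Otherwise it draws $\xi\sim\mathrm{Bernoulli}(\varpi)$. It multiplies by $\xi/\varpi$ the entry of $\nabla N$ belonging to the coordinate $(Y_0)_j$, and every entry of $\nabla^2N$ in the corresponding row or column. All other terms are exact. These estimates are unbiased.

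By regularity, the partial derivative of $H_l$ in this coordinate is at most $Cc\lambda/(n+1)$, and its gradient is at most $Cc/((n+1)s_l)$. Thus the masked gradient entry is $\mathcal O_\kappa(\lambda^2)$. The masked Hessian row has norm at most $C\lambda+\mathcal O_\kappa(\lambda^2)$.

Choose $\varpi=C\lambda^2/\sigma_{g,2}^2$ with a sufficiently large $C$. For large $M$ we have $\varpi\le1$, the Hessian variance is at most $\sigma_{g,2}^2$, and the gradient variance is $\mathcal O_\kappa(\lambda^2\sigma_{g,2}^2)\le\sigma_{g,1}^2$. So Assumptions 3 and 4 hold.

Let $W_j$ be spanned by $w$, by $x_1,\dots,x_{j-1}$, and by the first $j-1$ rows of $Y$. A query with point and direction in $W_j$ has its response in $W_{j+1}$. The response stays in $W_j$ unless $\xi=1$. Hence $\hat x_D\ne0$ requires at least $D$ successes among all calls. By Markov's inequality, this has probability at most $\varpi\mathcal N/D$.

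By (14) and $D\le\rho_nM$, we have $\lambda^2\le C\Lambda^C/(\kappa D)$. The probability is therefore at most $1/2$ once
$$D^2\ge\frac{C\Lambda^C\mathcal N}{\kappa\,\sigma_{g,2}^2}.$$
Take the least such $M$. For large $T$, the number $D$ is at most twice the square root of the right-hand side. Then (15) gives
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac{\kappa^3}{C\Lambda^C}\sqrt{\frac{\kappa\,\sigma_{g,2}^2}{\mathcal N}}\ge\frac1{C\Lambda^C}\sqrt{\frac{\kappa^7\sigma_{g,2}^2\,\bar\tau}{mET}}.\qquad\square$$
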